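# THE PRICE OF THE EXACT MINIMAX CONSTANT IN THE CAUCHY PROBLEM FOR THE LAPLACE EQUATION

Claude

*Autonomous unpublished manuscript*

A periodic harmonic function in a plane strip is recovered from analytic Cauchy data in small Gaussian white noise, by solving the problem with an estimated datum. We prove that any such estimator, linear or not, that attains the exact asymptotic minimax $L_2$-risk at one depth misses the minimax *rate* at every smaller positive depth. For small noise, coming within a factor $1+\eta$ of the minimax risk at the first depth costs, at the second, a factor lying between two explicit powers of $\log(1/\eta)$. The powers coincide when the first depth is the width of the strip. In sequence models whose consecutive weights have a limiting ratio $q$, this conflict occurs if and only if $1<q<\infty$.

*AMS subject classifications:* 62G05, 62G20, 62C20.

*Keywords and phrases:* severely ill-posed problems, simultaneous estimation, least favorable prior, exact constant.

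## 1 Introduction

Since the work of Hadamard, the standard example of an unstable problem has been

$$u_{xx}+u_{yy}=0,\qquad u(x,0)=0,\qquad u_y(x,0)=\varphi(x). \tag{1}$$

Golubev & Khasminskii (2001) characterized the exact asymptotics of the minimax risk for recovering $u(\cdot,y)$ from noisy data at a prescribed depth $y$. Their estimator is tuned to this depth. The unknown, however, is one function on a whole strip. We ask how far their theorem can be extended from one depth to several.

We keep their model. Let $\psi_1,\psi_2,\dots$ be the real trigonometric basis of $L_2[0,1]$, with $\psi_j$ of frequency $f_j=\lfloor j/2\rfloor$. The periodic datum $\varphi=\sum\varphi_j\psi_j$ belongs to

$$\Phi=\Big\{\varphi:\ \sum_j\varphi_j^2\cosh(4\pi Lf_j)\le D\Big\},$$

where $L,D>0$ are fixed and known. We observe $z_j=\varphi_j+\varepsilon\xi_j$, with $\xi_j$ iid $\mathcal N(0,1)$. For $0<y\le L$ the solution and its estimator are

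$$u(x,y)=\sum_j s_{f_j}(y)\varphi_j\psi_j(x),\qquad \widehat u(x,y)=\sum_j s_{f_j}(y)\widehat\varphi_j\psi_j(x). \tag{2}$$

Here $s_f(y)=\sinh(2\pi fy)/(2\pi f)$, $s_0(y)=y$, and the $\widehat\varphi_j$ are arbitrary measurable functions of the data. At a single depth the form (2) is no restriction. At several depths it says that $\widehat u$ itself solves (1). Put

$$r_\varepsilon(y)=\inf_{\widehat u}\sup_{\varphi\in\Phi}\mathrm E_\varphi\int_0^1(\widehat u-u)^2(x,y)\,dx,\qquad
e_\varepsilon(\widehat u,y)=\frac1{r_\varepsilon(y)}\sup_{\varphi\in\Phi}\mathrm E_\varphi\int_0^1(\widehat u-u)^2(x,y)\,dx .$$

An estimator is *asymptotically minimax* at $y$ if $e_\varepsilon\to1$ as $\varepsilon\to0$, and *rate optimal* at $y$ if $e_\varepsilon=O(1)$.

Rates alone cause no difficulty. The projection estimator with cut-off frequency

$$W=\big\lfloor(4\pi L)^{-1}\log(D/\varepsilon^2)\big\rfloor$$

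is rate optimal at every depth. One may expect that the constants are compatible too. For Sobolev classes, Efromovich (1998) constructed one estimator that is asymptotically minimax for a function and for its derivatives, although no linear estimator has this property. Related positive results are due to Cavalier & Tsybakov (2002) for inverse problems and to Matsuda (2022) for families of quadratic losses.

For problem (1) this expectation fails. Fix $0<y'<y\le L$ and $0<\eta\le e^{-1}$. We show that for all small $\varepsilon$

$$c\Big(\log\frac1\eta\Big)^{\frac{(y-y')(L-y')}{L^2-yy'}}\ \le\ \inf\big\{e_\varepsilon(\widehat u,y'):\ e_\varepsilon(\widehat u,y)\le1+\eta\big\}\ \le\ c^{-1}\Big(\log\frac1\eta\Big)^{\frac{y-y'}{y}}, \tag{3}$$

where $c>0$ does not depend on $\eta$ or $\varepsilon$. Thus the exact constant at $y$ excludes even the optimal rate at $y'$. This applies in particular to the estimator of Golubev and Khasminskii, and it shows that their theorem cannot be extended to any two depths. For $y=L$ the exponents in (3) agree. For $y<L$ they differ, and we do not determine the exact power.

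The closest negative results are of two kinds. Tsybakov (2000) and Cavalier, Golubev, Lepski & Tsybakov (2004) study the logarithmic loss in severely ill-posed problems when the class is unknown. Cai, Low & Zhao (2007) show that the global and pointwise rates over a fixed Besov class can be incompatible. In (3) the class is known, both losses are Hilbert norms, and the two rates are compatible.

Bounds for constrained risks, such as those of Bickel (1983) and Brown & Low (1996), start from a given point at which the risk is small. Here we only know that the Bayes risk is nearly minimal under a least favorable prior, and this prior has no explicit form. Most of the proof is devoted to showing that it must charge certain small caps of the ellipsoid.

Section 2 contains the proof of (3). Section 3 shows that the geometric growth of the weights, characteristic of the Laplace equation in the plane, is the critical case.

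## 2 Main results

We begin with an auxiliary problem. For a positive sequence $c$ write $\|w\|_c^2=\sum_jc_jw_j^2$. The norm and inner product of $\ell_2$ are denoted by $|\cdot|$ and $\langle\cdot,\cdot\rangle$. One observes

$$X_j=\theta_j+\xi_j,\quad j\ge1,\qquad \theta\in\Theta=\{\|\theta\|_a\le1\}.$$

Let $R_c(\widehat\theta)=\sup_\Theta\mathrm E_\theta\|\widehat\theta-\theta\|_c^2$. We consider two losses, with weights $b$ and $b'$, such that

$$b'_j,\ \ \frac{b_j}{b'_j},\ \ \frac{a_j}{b_j}\ \text{ are nondecreasing},\qquad \frac{a_j}{b_j}\to\infty,\qquad \sum_j\frac1{a_j}<\infty. \tag{4}$$

Then $a$, $b$ and $a/b'$ are nondecreasing as well. The losses are normalized by

$$\inf_{\widehat\theta}R_b(\widehat\theta)=\inf_{\widehat\theta}R_{b'}(\widehat\theta)=1. \tag{5}$$

All the laws $\mathrm P_\theta$ are carried by $\{x:\sum x_j^2/a_j<\infty\}$, which we take as the sample space. Their densities with respect to $\mathrm P_0$ are $\ell_\theta(x)=\exp(\langle\theta,x\rangle-|\theta|^2/2)$. For a prior $\Pi$ on $\Theta$, the marginal density and the posterior mean are

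$$M_\Pi(x)=\int\ell_\theta(x)\,d\Pi(\theta),\qquad \delta_\Pi(x)=\frac1{M_\Pi(x)}\int\theta\,\ell_\theta(x)\,d\Pi(\theta)\in\Theta .$$

The first lemma is the classical saddle point property of Wald (1950). We include a proof for the present setting.

**Lemma 2.1** *Under (4) and (5) there is a prior $\Pi$ whose posterior mean $\delta$ satisfies $\mathrm E_\theta\|\delta-\theta\|_b^2\le1$ on $\Theta$, with equality $\Pi$-almost everywhere. If $\mu$ is the marginal law of $X$ and $R_b(\widehat\theta)\le1+\eta$, then*

$$\int\|\widehat\theta-\delta\|_b^2\,d\mu\le\eta. \tag{6}$$

**Proof** The set $\Theta$ is compact under coordinatewise convergence. By (4), this topology agrees on $\Theta$ with that of $\|\cdot\|_b$, and $\theta\mapsto\ell_\theta(x)$ is continuous. Hence $M_\Pi(x)$ and $\delta_\Pi(x)$ are weakly continuous in $\Pi$. By Scheffé's lemma, so is the Bayes risk

$$B(\Pi)=\int\|\theta\|_b^2\,d\Pi-\mathrm E_0\big[M_\Pi\|\delta_\Pi\|_b^2\big].$$

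Let $\Pi$ maximize $B$. Fix $\theta$, and let $\Pi_p$ be the mixture of $\Pi$ and the point mass at $\theta$ with weights $1-p$ and $p$. Then

$$B(\Pi)\ge B(\Pi_p)\ge(1-p)B(\Pi)+p\,\mathrm E_\theta\|\delta_{\Pi_p}-\theta\|_b^2 .$$

So the last expectation is at most $B(\Pi)$. Letting $p\to0$ gives $R_b(\delta)\le B(\Pi)$. Since $B(\Pi)\le1\le R_b(\delta)$, the first assertion follows. The left side of (6) equals the $\Pi$-average risk of $\widehat\theta$ minus $B(\Pi)$. ∎

The next inequality is the main step. Its idea is as follows. An estimator that is good for the weaker loss $b'$ has to follow a very large low-frequency coefficient. By (6), so does $\delta$. The prior therefore charges signals that spend nearly all their energy at low frequencies. At these signals the risk of $\delta$ still equals one, and the high frequencies cannot account for it.

**Lemma 2.2** *Assume (4) and (5). Let $R_b(\widehat\theta)\le1+\eta$ and $R_{b'}(\widehat\theta)\le C$. For $1\le k\le l$ put*

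$$t=1+\sqrt{C/b'_k},\qquad A=4+2\sum_{j\ge k}\log\Big(1+\frac1{a_j}\Big)+\frac{16\,t}{\sqrt{a_k}} .$$

*If*

$$\eta e^A\le\min(b_k,1/16), \tag{7}$$

*then*

$$4C\,\frac{b_l}{b'_l}+144\,t\sqrt{a_k}\,\frac{b_l}{a_l}\ \ge\ 1. \tag{8}$$

**Proof** Take $\Pi,\delta,\mu$ from Lemma 2.1 and let $M=M_\Pi$. The proof has three steps.

*Step 1: moving the prior.* Split a sequence $w$ into $w^-=(w_j)_{j<k}$ and $w^+=(w_j)_{j\ge k}$. Let $M^-(x^-)=\int\ell_{\theta^-}(x^-)\,d\Pi$. Under $\mu$, the conditional density of $X^+$ given $X^-$, with respect to pure noise, is $M/M^-$.

Draw $\theta$ from $\Pi$, independently of $\xi$, and define

$$\theta^*=\Big(\theta^-,\ \sqrt{(1-\|\theta^-\|_a^2)/a_k},\ 0,\ 0,\dots\Big),\qquad v=\theta^*-\theta .$$

Then $v^-=0$ and $|v|\le2/\sqrt{a_k}$. For $0\le s\le1$ let $\theta^s=\theta+sv\in\Theta$ and $X^s=\theta^s+\xi$. The part $X^-$ does not depend on $s$. Consider the conditional log-likelihood ratio

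$$h(s)=\log\frac{\ell_{(\theta^s)^+}\big((X^s)^+\big)\,M^-(X^-)}{M(X^s)} .$$

For every measurable $g\ge0$,

$$\mathrm E\big[g(X^s)\,\mathbf 1\{h(s)\le A\}\big]\le e^A\int g\,d\mu. \tag{9}$$

Indeed, given $(\theta,X^-)$, the density of $(X^s)^+$ is $\ell_{(\theta^s)^+}$. On the event in (9) this is at most $e^AM/M^-$. It remains to note that $X^-$ has the same law as under $\mu$.

We claim that

$$\mathrm P\{h(1)>A\}\le1/4. \tag{10}$$

Since $\mathrm Ee^{-h(0)}=1$, the negative part of $h(0)$ has expectation at most 1. The mean of $h(0)$ is the conditional mutual information between $\theta$ and $X^+$ given $X^-$. It does not exceed the average Kullback–Leibler divergence of $\mathcal N(\theta^+,I)$ from any fixed law. Choose the law $\bigotimes_{j\ge k}\mathcal N(0,1+1/a_j)$ and use $\theta_j^2\le1/a_j$. This gives

$$\mathrm E[h(0)]_+\le1+\frac12\sum_{j\ge k}\log(1+1/a_j). \tag{11}$$

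The gradient of $\log M$ is $\delta$, an identity familiar from Brown (1971). Hence

$$h'(s)=\langle v,\xi\rangle+\langle v,\theta^s-\delta(X^s)\rangle .$$

By monotonicity, $|w^+|\le\|w\|_{b'}/\sqrt{b'_k}$ and $|w^+|\le\|w\|_b/\sqrt{b_k}$. Apply the first bound to $\theta^s-\widehat\theta(X^s)$ and the second to $\widehat\theta(X^s)-\delta(X^s)$. By (6), (7) and (9),

$$\mathrm E\Big[\big|(\theta^s-\delta(X^s))^+\big|\,\mathbf 1\{h(s)\le A\}\Big]\le\sqrt{C/b'_k}+\sqrt{\eta e^A/b_k}\le t. \tag{12}$$

Also $\mathrm E|\langle v,\xi\rangle|\le2/\sqrt{a_k}$, because $v$ and $\xi$ are independent. Considering the first time at which $h$ reaches $A$, we see that

$$A\,\mathbf 1\{h(1)>A\}\le[h(0)]_++\int_0^1|h'(s)|\,\mathbf 1\{h(s)\le A\}\,ds .$$

The integral has expectation at most $2(1+t)/\sqrt{a_k}\le4t/\sqrt{a_k}$. With (11), the right side has expectation at most $A/4$. This proves (10).

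*Step 2: the mass of a cap.* Put $N(w)=(\sum_{j\le k}a_jw_j^2)^{1/2}$ and $\tau=t\sqrt{a_k}$. By (4),

$$N(w)\le\sqrt{a_k/b'_k}\,\|w\|_{b'},\qquad N(w)\le\sqrt{a_k/b_k}\,\|w\|_b. \tag{13}$$

The argument used for (12) therefore gives

$$\mathrm E\big[N(\delta(X^1)-\theta^*)\,\mathbf 1\{h(1)\le A\}\big]\le\tau .$$

Since $N(\theta^*)=1$, Markov's inequality and (10) yield

$$\mathrm P\{h(1)\le A,\ N(\delta(X^1))\ge1-4\tau\}\ge1/2 .$$

Hence, by (9), $\mu\{N(\delta)\ge1-4\tau\}\ge e^{-A}/2$.

On this last event Jensen's inequality shows that the nonnegative variable $1-N(\theta)$ has posterior mean at most $4\tau$. The cap

$$\Gamma=\{\theta\in\Theta:\ N(\theta)\ge1-8\tau\}$$

then has posterior probability at least $1/2$. Integrating with respect to $\mu$, we obtain

$$\Pi(\Gamma)\ge e^{-A}/4. \tag{14}$$

*Step 3: the risk on the cap.* Let $\mathrm E_\Gamma$ denote expectation when $\theta$ has law $\Pi(\cdot\,|\,\Gamma)$ and $X=\theta+\xi$. Lemma 2.1, (7) and (14) give

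$$\mathrm E_\Gamma\|\delta-\theta\|_b^2=1,\qquad \mathrm E_\Gamma\|\widehat\theta-\delta\|_b^2\le4\eta e^A\le\min(4b_k,1/4). \tag{15}$$

Since $b/b'$ is nondecreasing,

$$\mathrm E_\Gamma\sum_{j\le l}b_j(\delta_j-\theta_j)^2\le2C\frac{b_l}{b'_l}+\frac12. \tag{16}$$

By (13) and (15), $\mathrm E_\Gamma N(\delta-\theta)\le\sqrt{a_k}\,(\sqrt{C/b'_k}+2)\le2\tau$. Thus $\mathrm E_\Gamma(1-N(\delta))\le10\tau$. Every $w\in\Theta$ satisfies $\sum_{j>k}a_jw_j^2\le2(1-N(w))$. Applying this to $\delta$ and to $\theta$, we find

$$\mathrm E_\Gamma\sum_{j>l}b_j(\delta_j-\theta_j)^2\le\frac{b_l}{a_l}\cdot2\,(20\tau+16\tau)=72\,\tau\frac{b_l}{a_l}. \tag{17}$$

The left sides of (16) and (17) add up to one, and (8) follows. ∎

We now specialize to weights that are geometric on a window of indices.

**Lemma 2.3** *Assume (4) and (5). Let $Q>1$, $K\ge1$, $0<\alpha'<\alpha\le1$, and let $0\le m<n$ be integers. Put $x_j=Q^{n-j}$ for $j\in\mathbf Z$, and suppose that*

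$$a_jx_j,\ \ b_jx_j^{\alpha},\ \ b'_jx_j^{\alpha'}\in[K^{-1},K]\quad(n-m\le j\le n),\qquad\sum_{j>n}\frac1{a_j}\le K. \tag{18}$$

*If $R_b(\widehat\theta)\le1+\eta$ with $0<\eta<1$, then*

$$R_{b'}(\widehat\theta)\ge c\,\min\Big\{\log\frac1\eta,\ Q^{m/2}\Big\}^{\beta},\qquad \beta=\frac{(\alpha-\alpha')(1-\alpha')}{1-\alpha\alpha'},$$

*where $c>0$ depends only on $Q,K,\alpha,\alpha'$.*

**Proof** Let $C=R_{b'}(\widehat\theta)$, which we may suppose finite. By (5), $C\ge1$. Let $l$ be the largest integer with

$$x_l^{\alpha-\alpha'}\ge16K^2C,$$

and let $k\le l$ be the largest integer with

$$x_k^{(1-\alpha')/2}\ge576K^3\sqrt C\,x_l^{1-\alpha}.$$

Then $l<n$. With constants depending only on $Q,K,\alpha,\alpha'$,

$$x_k\lesssim C^\kappa,\qquad\kappa=\frac{2-\alpha-\alpha'}{(\alpha-\alpha')(1-\alpha')}\ge\frac1{\alpha-\alpha'} .$$

A direct computation gives $\frac12+\frac12\kappa(1+\alpha')=1/\beta$.

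If $k<n-m$, then $Q^{m/2}\le x_k^{1/2}\lesssim C^{1/\beta}$, and we are done. Otherwise (18) applies at $k$ and $l$. It gives $t\le2\sqrt{KC}\,x_k^{\alpha'/2}$, so the left side of (8) is at most

$$4K^2C\,x_l^{-(\alpha-\alpha')}+288K^3\sqrt C\,x_k^{-(1-\alpha')/2}x_l^{1-\alpha}\le\frac34 .$$

Hence (7) fails. Using (18) again,

$$\log\frac1\eta<A+\log\max(16,1/b_k)\lesssim(1+\log x_k)^2+\sqrt C\,x_k^{(1+\alpha')/2}\lesssim C^{1/\beta}.\qquad∎$$

We return to the Cauchy problem. In the rest of this section, constants may depend on $L$, $D$ and the depths involved, but not on $\varepsilon$ or $\eta$.

**Theorem 2.1** *Let $0<y'<y\le L$ and*

$$\beta=\frac{(y-y')(L-y')}{L^2-yy'}.$$

*There are $c,\varepsilon_0>0$ such that, whenever*

$$\varepsilon\le\varepsilon_0,\qquad1\le\log(1/\eta)\le\varepsilon^{-y/(2L)}, \tag{19}$$

*every estimator (2) with $e_\varepsilon(\widehat u,y)\le1+\eta$ satisfies*

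$$e_\varepsilon(\widehat u,y')\ge c\,\big(\log(1/\eta)\big)^\beta .$$

*In particular, $e_\varepsilon(\widehat u,y)\to1$ implies $e_\varepsilon(\widehat u,y')\to\infty$.*

**Proof** Set $X_j=z_j/\varepsilon$, $\theta_j=\varphi_j/\varepsilon$ and

$$a_j=\frac{\varepsilon^2}{D}\cosh(4\pi Lf_j),\qquad b_j=\frac{\varepsilon^2s^2_{f_j}(y)}{r_\varepsilon(y)},\qquad b'_j=\frac{\varepsilon^2s^2_{f_j}(y')}{r_\varepsilon(y')}. \tag{20}$$

Then (5) holds, $R_b=e_\varepsilon(\cdot,y)$ and $R_{b'}=e_\varepsilon(\cdot,y')$.

Let us check (4). The function $s_f(y)=\int_0^y\cosh(2\pi fw)\,dw$ increases in $f$. So does $s_f(y)/s_f(y')$, because $w\coth w$ is increasing. For $0\le w\le L$ the ratio

$$\frac{\cosh^2(2\pi fw)}{\cosh(4\pi fL)}=\frac{1+\cosh(4\pi fw)}{2\cosh(4\pi fL)}$$

decreases in $f$, so $b/a$ is nonincreasing. Moreover, uniformly in $f\ge0$,

$$s_f^2(y)\asymp e^{4\pi fy}/(1+f)^2. \tag{21}$$

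Thus $b_j/a_j\to0$, also when $y=L$. Clearly $\sum1/a_j<\infty$.

Since $(1+F)/(1+f)\le1+F-f$ for $0\le f\le F$, (21) implies

$$\sum_{f\le F}s_f^2(y)\lesssim s_F^2(y). \tag{22}$$

The projection estimator with cut-off $W$ has risk at most

$$2\varepsilon^2\sum_{f\le W}s_f^2(y)+\frac{D\,s_W^2(y)}{\cosh(4\pi LW)}\lesssim\varepsilon^2s_W^2(y).$$

Conversely, $a_{2W}\asymp1$, so $\theta_{2W}$ ranges over an interval whose length is bounded below. Estimating this coordinate alone costs at least a constant times $\varepsilon^2s_W^2(y)$. Therefore $r_\varepsilon(y)\asymp\varepsilon^2s_W^2(y)$, and likewise at $y'$.

Together with (21), this proves (18) for

$$Q=e^{2\pi L},\qquad n=2W,\qquad m=W,\qquad\alpha=y/L,\qquad\alpha'=y'/L,$$

with $K$ independent of $\varepsilon$. Here $Q^{m/2}\asymp\varepsilon^{-1/2}$, so (19) gives $\log(1/\eta)\lesssim Q^{m/2}$. Lemma 2.3 now yields the inequality. For the last assertion, apply it with a fixed $\eta$ and then let $\eta\to0$. ∎

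The next theorem shows that a power of the logarithm is the right scale, and that no rate need be lost at larger depths. The construction applies the limited translation device of Efron & Morris (1971) to the low frequencies of the minimax estimator.

**Theorem 2.2** *Let $0<y\le L$. For a suitable $\varepsilon_0>0$ and all $\varepsilon,\eta$ satisfying (19), there is an estimator $\widetilde u$ of the form (2) such that $e_\varepsilon(\widetilde u,y)\le1+\eta$ and*

$$e_\varepsilon(\widetilde u,y')\lesssim\begin{cases}\big(\log(1/\eta)\big)^{1-y'/y},&0<y'<y,\\[2pt] 1,&y\le y'\le L.\end{cases}$$

*The estimator does not depend on $y'$.*

**Proof** Keep the notation of the previous proof, and write $\Lambda=\log(1/\eta)$. By (22), $S=\max(1,\sum_{j\le n}b_j)\lesssim1$. Put

$$T^2=4\Lambda+4\log(12S),\qquad l=n-\Big\lfloor\frac{\log\Lambda}{\alpha\log Q}\Big\rfloor .$$

Then $T^2\asymp\Lambda$ and $x_l\asymp\Lambda^{1/\alpha}\le\varepsilon^{-1/2}$. Since $Q^m\asymp\varepsilon^{-1}$, we have $n-m\le l\le n$ for small $\varepsilon$.

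Let $\delta$ be given by Lemma 2.1. For $j\le l$, let $\widetilde\theta_j$ be the point of $[X_j-T,X_j+T]$ nearest to $\delta_j$. For $j>l$, let $\widetilde\theta_j=\delta_j$.

Consider $j\le l$. If $|\xi_j|\le T$, the interval contains $\theta_j$, so the error does not increase. Otherwise $|\widetilde\theta_j-\theta_j|\le2|\xi_j|$. Since $\mathrm E\,\xi_j^2e^{\xi_j^2/4}=2^{3/2}$,

$$R_b(\widetilde\theta)\le1+4S\,\mathrm E\big[\xi_1^2\mathbf 1\{|\xi_1|>T\}\big]\le1+12Se^{-T^2/4}=1+\eta .$$

Let $y'<y$. For $j\le l$ we always have $|\widetilde\theta_j-\theta_j|\le T+|\xi_j|$. By (4), (18) and (22),

$$R_{b'}(\widetilde\theta)\le2(T^2+1)\sum_{j\le l}b'_j+\frac{b'_l}{b_l}R_b(\delta)\lesssim\Lambda x_l^{-\alpha'}+x_l^{\alpha-\alpha'}\lesssim\Lambda^{1-\alpha'/\alpha}.$$

Finally let $y'\ge y$, with $b'$ again defined by (20). Now $b'/b$ and $a/b'$ are nondecreasing, and $a_n\asymp b_n\asymp b'_n\asymp1$. Hence $b'_j\lesssim b_j$ for $j\le n$ and $b'_j\lesssim a_j$ for $j>n$. Since $\widetilde\theta_j=\delta_j$ for $j>n$ and $\|\delta-\theta\|_a\le2$, we get $R_{b'}(\widetilde\theta)\lesssim R_b(\widetilde\theta)+4\lesssim1$. ∎

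**Remark 2.1** Theorems 2.1 and 2.2 give (3). At $y=L$ both exponents equal $1-y'/L$. For fixed $y'$, their ratio tends to one as $y\to L$.

**Remark 2.2** Fix $\eta_0\le e^{-1}$ so small that $c(\log(1/\eta_0))^\beta\ge2$. Theorem 2.1 gives, for all small $\varepsilon$,

$$\inf_{\widehat u}\max\{e_\varepsilon(\widehat u,y),\,e_\varepsilon(\widehat u,y')\}\ge1+\eta_0 .$$

At the other end of the range (19), an estimator that is exactly minimax at $y$ satisfies $e_\varepsilon(\widehat u,y')\ge c\,\varepsilon^{-\beta y/(2L)}$. It loses a power of the noise level.

**Remark 2.3** Little is gained by giving up the condition $\widehat u(x,0)=0$. Suppose only that $\widehat u$ is periodic in $x$ and harmonic in the open strip, and let $0<y''<y'<y<L$. The $j$th Fourier coefficient $g$ of $\widehat u-u$ satisfies, with $\omega=2\pi f_j$,

$$g(y)=\frac{g(y')\sinh\omega(y-y'')-g(y'')\sinh\omega(y-y')}{\sinh\omega(y'-y'')},$$

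understood as a limit when $\omega=0$. Hence $|g(y)|\,s_{f_j}(y')/s_{f_j}(y)\lesssim|g(y')|+|g(y'')|$, uniformly in $j$.

Also $r_\varepsilon(y'')\le r_\varepsilon(y')$. So if $\widehat u$ is rate optimal at $y'$ and $y''$, the estimator (2) that agrees with it at $y$ is rate optimal at $y'$. By Theorem 2.1, a periodic harmonic estimator that is asymptotically minimax at $y$ is rate optimal at no more than one smaller positive depth.

## 3 The role of geometric growth

We now place the Cauchy problem among its neighbors. Fix $d\ge1$ and a nondecreasing positive sequence $\lambda_k\to\infty$. One observes vectors in $\mathbf R^d$,

$$\mathbf z_k=\boldsymbol\theta_k+\varepsilon\boldsymbol\xi_k,\qquad\sum_{k\ge1}\lambda_k|\boldsymbol\theta_k|^2\le1,$$

with $\boldsymbol\xi_k$ iid $\mathcal N(0,I)$. The loss of index $\alpha\in(0,1)$ is $\sum_k\lambda_k^\alpha|\widehat{\boldsymbol\theta}_k-\boldsymbol\theta_k|^2$. Polynomial weights model differentiation, the weights $e^{ck}$ model problem (1), and the weights $e^{ck^2}$ model the backward heat equation.

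**Theorem 3.1** *Suppose that $\lambda_{k+1}/\lambda_k\to q\in[1,\infty]$, and let $\varepsilon\to0$.*

*(i) If $1<q<\infty$ and an estimator is asymptotically minimax for some $\alpha\in(0,1)$, then for every $\alpha'\in(0,\alpha)$ the ratio of its maximal risk to the minimax risk tends to infinity.*

*(ii) If $q=1$ or $q=\infty$, there is one estimator that is asymptotically minimax for every $\alpha\in(0,1)$.*

The case $q=1$ uses the known blockwise method of Efromovich & Pinsker (1984), Efromovich (1998) and Cavalier & Tsybakov (2002). It is included to complete the classification.

**Proof** After rescaling, the noise has variance one, the ellipsoid has weights $a_k=\varepsilon^2\lambda_k$, and the loss has weights $a_k^\alpha$. Let $\rho_\alpha$ be the minimax risk in these units.

Let $g_p(s)$ be the minimax quadratic risk for a normal mean in $\mathbf R^p$ whose squared norm is at most $s$. It is standard that $g_p(s)\sim s$ as $s\to0$ and $g_p(s)\to p$ as $s\to\infty$. Minimax risks add over products of balls, as one sees by taking independent least favorable priors.

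*The case $1<q<\infty$.* List the scalar coordinates in order, and let $n$ be the last one whose weight is at most 1. The projection estimator, and the subproblem formed by coordinate $n$, show that $\rho_\alpha\asymp\rho_{\alpha'}\asymp1$. Normalize the losses as in (5). Then (4) holds.

For each fixed $m$ and all small $\varepsilon$, (18) holds with $Q=q^{1/d}$ and with $K$ independent of $m$. By Lemma 2.3, the lower limit of the risk ratio for $\alpha'$ is at least $cQ^{m\beta/2}$. Since $m$ is arbitrary, (i) follows.

*The case $q=\infty$.* Let $n$ minimize $|\log a_k|$. Then $n\to\infty$, $a_{n-1}\to0$ and $a_{n+1}\to\infty$. Use the observation itself for $k<n$, the minimax rule for the ball $|\boldsymbol\theta_n|^2\le1/a_n$ for $k=n$, and zero for $k>n$. The risk is at most

$$(1+o(1))\,d\,a_{n-1}^\alpha+a_n^\alpha g_d(1/a_n)+a_{n+1}^{\alpha-1}. \tag{23}$$

It suffices to consider subsequences along which $a_n$ converges in $[0,\infty]$.

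If the limit is finite and positive, the outer terms of (23) vanish. The middle term stays away from zero and is a lower bound for $\rho_\alpha$.

If $a_n\to0$, then (23) is equivalent to $d\,a_n^\alpha+a_{n+1}^{\alpha-1}$. The ellipsoid contains the product of the balls

$$a_n|\boldsymbol\theta_n|^2\le\sqrt{a_n},\qquad a_{n+1}|\boldsymbol\theta_{n+1}|^2\le1-\sqrt{a_n},$$

whose minimax risk is equivalent to the same expression.

If $a_n\to\infty$, then (23) is equivalent to $d\,a_{n-1}^\alpha+a_n^{\alpha-1}$, and the last argument applies to the indices $n-1$ and $n$.

*The case $q=1$.* We first recall Pinsker's (1980) bound for balls, in a uniform form. For each $\gamma\in(0,1/2)$ there is $p_\gamma$ such that

$$g_p(s)\ge(1-2\gamma)\frac{ps}{p+s},\qquad p\ge p_\gamma,\quad s>0. \tag{24}$$

Indeed, the prior $\mathcal N(0,(1-\gamma)sI/p)$ has Bayes risk at least $(1-\gamma)ps/(p+s)$. For an estimator with values in the ball, the exterior of the ball contributes at most

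$$4\,\mathrm E\big[|\boldsymbol\theta|^2\mathbf 1\{|\boldsymbol\theta|^2>s\}\big]=O(se^{-c_\gamma p}),\qquad c_\gamma>0.$$

For $s\le p^2$ this is uniformly negligible, since $ps/(p+s)\ge s/(p+1)$. For $s>p^2$, use $g_p(s)\ge g_p(p^2)\ge(1-\gamma-o(1))p$.

Fix $h\in(0,1/2)$ and form the blocks $\{k:\ e^{-(i+1)h}<a_k\le e^{-ih}\}$, $i\ge0$. Let $p_i$ be their scalar dimensions. Since $q=1$, each $p_i$ tends to infinity as $\varepsilon\to0$. Use the James–Stein estimator on blocks with $p_i\ge3$, the observations on the other blocks, and zero where $a_k>1$.

On a block of dimension $p\ge3$ and squared signal norm $s$, the formula of James & Stein (1961) and Jensen's inequality give the risk bound

$$p-(p-2)^2\,\mathrm E|X|^{-2}\le p-\frac{(p-2)^2}{p+s}\le\frac{ps}{p+s}+4 .$$

The final bound also holds on the smaller blocks. Omitting empty blocks, define

$$V=\sup\Big\{\sum_ie^{-\alpha ih}\frac{p_is_i}{p_i+s_i}:\ s_i\ge0,\ \sum_ie^{-ih}s_i\le1\Big\}.$$

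The squared block norms of any point of the ellipsoid satisfy $\sum e^{-ih}s_i\le e^h$. By concavity, the maximal risk of our estimator is at most

$$e^hV+\frac4{1-e^{-\alpha h}}+1 .$$

On the other hand, each sequence $(s_i)$ in the definition of $V$ determines a product of balls inside the ellipsoid. So (24) gives

$$\rho_\alpha\ge e^{-h}(1-2\gamma)\Big(V-\frac{p_\gamma}{1-e^{-\alpha h}}\Big).$$

Using block $i$ alone, $V\ge\frac12e^{-\alpha ih}\min(p_i,e^{ih})$. As $i$ is arbitrary, $V\to\infty$ uniformly in $\alpha\in[h,1-h]$. Since $\gamma$ is also arbitrary, the risk ratio is at most $e^{2h}+o(1)$ uniformly on this interval. Letting $h=h(\varepsilon)$ tend to zero sufficiently slowly completes the proof. ∎
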